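\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\tilde{L}}
\DeclareMathOperator{\Tr}{Tr}

\title{Inside the Bottleneck:\\ Leaky ResNets Recover the Hidden Layers of a Deep Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large depth behavior of the representation geodesics of Leaky ResNets on nonlinear tasks of arbitrary compositional depth. The teacher is a composition of $n$ strongly nonlinear coupling layers of the plane, such as $n$ steps of the H\'enon map. The student has unrestricted width, a continuum of layers and effective depth $\tL$, and it sees only inputs and outputs. We prove that its minimal squared parameter norm is
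\[
2\tL+\frac{\big(2+\sqrt2\,(n-1)\big)^2}{\tL}\big(\log\tL-\log\log\tL+O(1)\big)^2 ,
\]
so that the leading term measures the dimension of the task and the correction counts its layers. For almost every such teacher, we then show that every student of nearly minimal norm computes all the hidden layers of the teacher, in order and up to affine maps, and passes from one to the next at explicit depths. Weight decay alone therefore identifies both the depth of the teacher and its hidden features.
\end{abstract}

\section{Introduction}

A common explanation for the success of deep networks is that they discover the intermediate steps of a task that is a composition of simple functions. It is far from clear that they should. A network that is much wider and deeper than necessary can fit the task in many ways, and the loss makes no reference to its hidden layers.

Identifiability results show that suitably generic networks are determined by the function they compute \cite{fefferman,phuong,rolnick}. In the same spirit, the factorization of a polynomial map into H\'enon maps is essentially unique \cite{friedland}. These results compare two descriptions of the same kind. They do not apply to a student with a continuum of layers, where any preference for one decomposition has to come from the regularization.

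The effect of $L_2$-regularization at large depth is described by the Bottleneck structure \cite{jacot22,jacot23}: most layers carry a representation of the same low dimension $k$, at a cost of $k$ per layer. Versions of this picture exist for CNNs \cite{wen} and for ResNets with embedding layers \cite{boix}, and the corresponding function spaces are studied in \cite{ongie}. For nonlinear tasks, these works bound the leading terms of the parameter norm and the spectra of the weights. They do not say which functions of the input the $k$ features are.

Jacot and Kaiser \cite{jk} approach this question through the representation geodesics of Leaky ResNets, building on \cite{chen,owhadi}. Their Hamiltonian splits into a kinetic energy and a `cost of identity'. Under boundedness assumptions on the momenta and the path length, this yields fast jumps into and out of the Bottleneck, with slow motion in between. What the network computes during this slow motion, which takes up almost all of its layers, is left open.

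In this paper we solve the slow dynamics for a family of deep teachers. Inside the Bottleneck, a nonlinear operation is cheap only once the representation has been squeezed into a thin needle, and squeezing costs kinetic energy. A geodesic therefore squeezes as few times as it can. We show that each squeeze performs exactly one coupling layer, that a winding number forces $n$ of them, and that these $n$ layers must be those of the teacher. The use of squeezing to make a nonlinearity cheap goes back to the example of diverging representations in \cite{jacot23}. Our contribution is the converse: no network of any width can do better, and all those that do as well learn the same features.

\section{Leaky ResNets}

We use the model of \cite{jk}. The activations $\alpha_p(x)\in\R^w$ start from $\alpha_0(x)=x$ and follow
\[
\partial_p\alpha_p(x)=-\tL\alpha_p(x)+W_p\sigma(\alpha_p(x)),\qquad p\in[0,1],
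\]
where $\sigma(a)=([a_1]_+,\dots,[a_w]_+,1)$. The cost of a network is $R(W)=\frac1{\tL}\int_0^1\|W_p\|^2dp$. Matrix norms are Frobenius norms unless otherwise indicated.

To isolate the slow dynamics, we consider tasks whose inputs and outputs already have the dimension $k\ge2$ of the Bottleneck, and we identify $\R^k$ with the first $k$ coordinates of $\R^w$. The inputs range over a closed cube $\Omega\subset(0,\infty)^k$. We say that $W$ \textbf{fits} $f$ if $|\alpha_1(x)-f(x)|\le1/\tL$ for all $x\in\Omega$, and we write $R_{\tL}(f)$ for the infimum of $R(W)$ over all fitting networks of all widths. Finite training sets are treated in Section \ref{sec:finite}.

\subsection{Coupling Teachers}

An additive coupling layer \cite{dinh} is a map $x\mapsto x+\psi(x_2,\dots,x_k)e_1$. We take $\psi$ to be a shallow network $\psi(y)=\int[l\cdot y+b]_+\,d\varrho(l,b)$, for a finite signed measure $\varrho$ on the unit sphere. On a compact interval, this covers every Lipschitz function whose derivative has bounded variation. A \textbf{coupling teacher} is a finite composition $f$ of such layers and of affine maps of determinant $1$, with $f(\Omega)\subset(0,\infty)^k$. It is bi-Lipschitz and preserves volume.

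Our main results concern \textbf{planar teachers} with $n\ge2$ layers. Given shallow networks $\phi_1,\dots,\phi_n:\R\to\R$ and an input $x=(z_0,z_1)$, let
\[
z_{j+1}=\phi_j(z_j)-z_{j-1},\qquad F_j(x)=(z_j,z_{j+1}),\qquad f=F_n .
\]
The hidden layers of the teacher are $F_1,\dots,F_{n-1}$. We call the teacher \textbf{twisting} if there are interior points $x^+,x^-\in\Omega$ and a $\delta>0$ such that, for every $j$, $\pm\phi_j'\ge2+\delta$ almost everywhere in a neighborhood of $z_j(x^\pm)$.

This is an open condition, which asks the layers to be strongly nonlinear. It holds at the two fixed points of the H\'enon map $\phi(u)=a-u^2$ for $a>3$ and of the Lozi map $\phi(u)=1-a|u|$ for $a>2$. All iterates of these maps are thus twisting on a large enough square, once the coordinates are translated to be positive.

\subsection{The Cost Inside the Bottleneck}\label{sec:cost}

It is convenient to write $T=\tL$, $t=Tp$, $a_t=\alpha_p$ and $(V_t,b_t)=W_p/T$, so that
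\[
\dot a=-a+V[a]_++b,\qquad R(W)=\int_0^T\big(\|V\|^2+|b|^2\big)dt .
\]
Let $D_x(t)$ be the diagonal matrix with entries $1_{a_t(x)_i>0}$ and let $\bar D_x=I-D_x$. Let the $w\times k$ matrix $J_x(t)$ solve $\dot J_x=(VD_x-I)J_x$, starting from the inclusion of $\R^k$ in $\R^w$. By the chain rule for the positive part of a Lipschitz function, $J_x(T)$ is the Jacobian of the network at almost every $x$. We write $Q_x(t)$ for the orthogonal projection onto $\mathrm{Im}\,J_x(t)$, and $m(x)=\frac12\log\det(J_x^\top J_x)(T)$ for the logarithm of the volume expansion. The next identity is a continuous analogue of the bound on the weights in \cite{jacot23}.

\begin{prop}\label{prop:identity}
For every $x\in\Omega$, we have $m(x)=\int_0^T(\langle V,Q_xD_x\rangle-k)\,dt$ and
\[
R(W)=kT+2m(x)+\int_0^T\big(\|V-Q_xD_x\|^2+\|Q_x\bar D_x\|^2+|b|^2\big)dt .
\]
\end{prop}
\begin{proof}
The derivative of $\frac12\log\det(J_x^\top J_x)$ is $\Tr[J_x^+\dot J_x]=\langle V,Q_xD_x\rangle-k$. Now expand $\|V-Q_xD_x\|^2$ and use $\|Q_xD_x\|^2+\|Q_x\bar D_x\|^2=k$.
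\end{proof}

The term $kT$ is the cost of identity, and $2m(x)$ corresponds to the middle term of the Lagrangian of \cite{jk}. When the remaining integral is small, the representation stays close to a $k$-dimensional plane, in which its coordinates $\xi$ approximately follow an affine equation $\dot\xi=S_t\xi+\beta_t$. Appendix \ref{app:reduced} makes this precise and splits the excess $R(W)-kT$ into two parts.

\textbf{Kinetic energy $\ell^2/T$:} The affine motion has length $\ell=\int_0^T(\|S\|^2+|\beta|^2)^{1/2}dt$. It is cheap when performed slowly, but it cannot produce a nonlinear function.

\textbf{Nonlinear budget $\epsilon$:} The rest of the excess bounds the total nonlinear deformation, relative to the current size of the representation. A deformation of size $\epsilon$ can still have an effect of order one, if it acts on a coordinate that has been shrunk by a factor $\epsilon$ and is expanded again later.

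Shrinking requires $\ell\gtrsim\log(1/\epsilon)$, and balancing the two parts gives the order of the excess in any dimension.

\begin{prop}\label{prop:order}
If a coupling teacher $f$ is not affine on $\Omega$, there are $c,C>0$ such that for large $\tL$
\[
c\,\frac{\log^2\tL}{\tL}\le R_{\tL}(f)-k\tL\le C\,\frac{\log^2\tL}{\tL}.
\]
\end{prop}

\begin{rem}
In the variable $p$, the affine motion has an average speed of order $\log\tL$. This is a third timescale, between the speeds of order $1$ and $\tL$ identified in \cite{jk}, and it is present for every non-affine coupling teacher.
\end{rem}

\section{Hidden Layers in Representation Geodesics}

From now on $k=2$. We set $\kappa=2+\sqrt2\,(n-1)$ and
\[
p_0=0,\qquad p_j=\frac{1+\sqrt2\,(j-1)}{\kappa}\quad(1\le j\le n),\qquad p_{n+1}=1 .
\]

\subsection{Counting the Layers}

A student can imitate the teacher by keeping the two current variables in two neurons, and shrinking a neuron by a factor $\epsilon$ whenever it has to be updated. In units of $\log(1/\epsilon)$, the logarithms of the two scales then follow the billiard path
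\begin{equation}\label{eq:billiard}
(0,0)\to(-1,0)\to(0,-1)\to(-1,0)\to\dots\to(0,0),
\end{equation}
which has $n$ bounces and length $\kappa$. At constant speed, the bounces occur at the layers $p_1,\dots,p_n$. Our first theorem shows that this strategy is optimal.

\begin{thm}\label{thm:cost}
For every twisting planar teacher with $n$ layers,
\[
R_{\tL}(f)=2\tL+\frac{\kappa^2}{\tL}\big(\log\tL-\log\log\tL+O(1)\big)^2 .
\]
\end{thm}

The lower bound is topological. Take a short segment near $x^+$ and another near $x^-$. The teacher turns one relative to the other by $n$ half-turns, and any student of small cost must do the same, so the two segments become parallel $n$ times. An affine motion can bring them close to parallel but never across, so each crossing requires their angle to be reduced to $O(\epsilon)$ first. This accounts for a length $\sqrt2$ between bounces. The two outer legs have length $1$ rather than $1/\sqrt2$, because the biases are penalized and the representation has to stay nearly non-negative.

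\subsection{Recovering the Layers}

To recover the features of the teacher, we need to exclude coincidences between its layers. We call a planar teacher \textbf{generic} if:
\begin{enumerate}
\item[(G1)] each $\phi_j$ has a dense set of kinks, i.e.\ of points where it is not differentiable;
\item[(G2)] for all $j\ge0$, $j+2\le i\le n$ and all measurable $(A,B):\R\to\R^2\setminus\{0\}$, the gradient $\nabla z_i$ is parallel to $A(z_j)\nabla z_j+B(z_j)\nabla z_{j+1}$ only on a null set of inputs.
\end{enumerate}
Almost every teacher is generic, in the sense that an arbitrarily small random perturbation of any teacher is.

\begin{prop}\label{prop:generic}
Let $(b_m)$ be a dense sequence of distinct reals, and let $\delta_m>0$ with $\sum_m\delta_m(1+|b_m|)$ small enough. Add $\sum_mc_{jm}[u-b_m]_+$ to each layer $\phi_j$ of a twisting teacher, with independent $c_{jm}$ uniform on $[-\delta_m,\delta_m]$. The resulting teacher is twisting and almost surely generic.
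\end{prop}

We call a sequence of networks with $\tL\to\infty$, of arbitrary widths, \textbf{nearly minimal} if they fit $f$ and $R(W)\le R_{\tL}(f)+O(\log\tL/\tL)$. We can now state the main result.

\begin{thm}\label{thm:main}
Let $f$ be a generic twisting planar teacher. For any nearly minimal sequence, there are $w\times2$ matrices $U_p$ with orthonormal columns such that:
\begin{enumerate}
\item The weights are close to rank two projections:
\[
\int_0^1\big\|W_p-\tL\,(U_pU_p^\top,0)\big\|^2dp=(\kappa^2+o(1))\log^2\tL .
\]
\item For every $0\le j\le n$ and every $p\in(p_j,p_{j+1})$, there are invertible affine maps $\mathcal A$ of the plane such that $\mathcal A(U_p^\top\alpha_p)\to F_j$ in measure on $\Omega$.
\item For every $1\le j<n$, there are layers $\bar p_j\to\frac12(p_j+p_{j+1})$, scalars $r_j=\tL^{1/2+o(1)}$, vectors $c_j$, and $w\times2$ matrices $B_j$ with singular values bounded away from $0$ and $\infty$, such that
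\[
r_j\,\alpha_{\bar p_j}-B_jF_j-c_j\to0\quad\text{in measure on }\Omega .
\]
\end{enumerate}
\end{thm}

The student thus goes through every hidden layer of the teacher, although nothing in its architecture or its loss indicates the value of $n$. Item 3 is stronger than saying that a linear probe can extract $F_j$: midway between two bounces, the whole $w$-dimensional representation is a well-conditioned copy of $F_j$, up to a vanishing error.

\begin{rem}
These copies have size $\tL^{-1/2+o(1)}$. The features are therefore lost if one takes the limit $\tL\to\infty$ of the representations without rescaling them, even though the weights keep two singular values of order $\tL$.
\end{rem}

\subsection{Finite Training Sets}\label{sec:finite}

The geodesics of \cite{jk} are the local minima of
\begin{equation}\label{eq:objective}
\frac1N\sum_{i=1}^N|f(x_i)-\alpha_1(x_i)|^2+\frac\lambda2R(W).
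\end{equation}

\begin{prop}\label{prop:finite}
Let $f$ be a twisting planar teacher, let the $x_i$ form a regular grid of $\Omega$, and let the width be large enough in terms of $\tL$ and $\lambda$.
\begin{enumerate}
\item If $N,1/\lambda\ge\tL^{4\kappa+6}$, then \eqref{eq:objective} has minimizers among the networks that are $\tL^{2\kappa}$-Lipschitz on $\Omega$. They are nearly minimal, and for large $\tL$ they are local minima in $L^2$ of the unconstrained problem.
\item If $N,1/\lambda\ge e^{3\tL}$, then \eqref{eq:objective} has global minimizers, and they are nearly minimal.
\end{enumerate}
\end{prop}

For a generic teacher, Theorem \ref{thm:main} applies to both families of geodesics. A condition on $N$ is to be expected, since any finite dataset can be interpolated through a one-dimensional Bottleneck \cite{jacot22}.

\section{Conclusion}

We have described what a Leaky ResNet computes inside its Bottleneck. The cost of identity selects the dimension of the features, while the kinetic energy selects a shortest decomposition of the task into coupling layers, and with it the hidden layers of the teacher. The exact constant and the recovery of the features rely on a winding number, and we have proved them only in dimension two. It remains open what replaces them in higher dimensions, and whether gradient descent reaches these geodesics.

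\appendix
\section{Proofs}

We use the notation of Section \ref{sec:cost}, and $T$ is always large. The constants $c,C>0$ may depend on the teacher and on the constants in the hypotheses, but never on $T$ or on the width.

\subsection{Upper Bounds}\label{app:upper}

Let $\varepsilon=\log T/T$ and $\Lambda_0=\log(1/\varepsilon)$. We replace each measure $\varrho$ of the teacher by a finitely supported one, with no larger total variation. This changes $f$ on $\Omega$ by an arbitrarily small amount, and the bounds below do not depend on this amount. We represent the modified teacher exactly, with two kinds of moves. The first $k$ neurons stay positive throughout, and the others vanish between moves.

\textbf{Affine moves:} The weights $V=(I+S)\oplus0$ and $b=(\beta,0)$ give $\dot\xi=S\xi+\beta$, at a running cost $k+2\Tr S+\|S\|^2+|\beta|^2$. Scaling one neuron by $\varepsilon^{\pm1}$ has length $\Lambda_0$. A fixed affine map of determinant $1$ between compact subsets of $(0,\infty)^k$ has length $O(1)$: translate far along $(1,\dots,1)$, follow a path in $SL_k$ around the translated origin, and translate to the final position.

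\textbf{Updates:} Suppose that the first neuron holds $\varepsilon x_1$, the next ones hold $y=(x_2,\dots,x_k)$, and $\psi(y)=\sum_mc_m[l_m\cdot y+b_m]_+$ with $|(l_m,b_m)|=1$. Take a unit time interval and a smooth $\chi\ge0$ with integral $1$ that vanishes at both ends. Keep $V=I$ on the first $k$ neurons. For each $m$, use an extra neuron with incoming weights and bias $\sqrt{\varepsilon|c_m|}(\dot\chi+\chi)(l_m,b_m)$, and with weight $\mathrm{sign}(c_m)\sqrt{\varepsilon|c_m|}$ into the first neuron. Its value is $\sqrt{\varepsilon|c_m|}\,\chi(t)(l_m\cdot y+b_m)$, which returns to zero. The first neuron moves monotonically to $\varepsilon(x_1+\psi(y))$, and the cost is $k+O(\varepsilon)$.

In the constructions below $\int\Tr S=0$. Running affine moves of total length $\ell$ at constant speed therefore gives $R(W)=kT+\ell^2/(T-O(1))+O(\varepsilon)$.

For a general coupling teacher, insert translations so that all intermediate values are positive. For each coupling layer, shrink the first neuron, update it and expand it. Then $\ell=O(\log T)$, which proves the upper bound of Proposition \ref{prop:order}.

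For a planar teacher, let $(\varsigma_0,\varsigma_1,\dots)=(1,1,-1,-1,1,1,\dots)$ and $\tilde z_j=\varsigma_jz_j+C$, which is positive on $\Omega$ for large $C$. Then $\tilde z_{j+1}=\tilde z_{j-1}+\varsigma_{j+1}\phi_j(z_j)$. Store the even-indexed variables in one neuron and the odd-indexed ones in the other. Follow the path \eqref{eq:billiard} with an update at each bounce, and end with a fixed affine map of determinant $1$. Then $\ell=\kappa\Lambda_0+O(1)$, so that
\begin{equation}\label{eq:upper}
T\big(R(W)-2T\big)\le\kappa^2\Lambda_0^2+C\log T .
\end{equation}

\subsection{Reduced Dynamics}\label{app:reduced}

In this section $k$ is arbitrary, $W$ fits a coupling teacher $f$, and $R(W)\le kT+C\log^2T/T$.

Project the output onto $\R^k$ and compose with $f^{-1}$. The result is within $C/T$ of the identity, so by Brouwer's theorem its image covers $\Omega$ up to a volume $O(1/T)$. By the area formula, the mean of $e^{m}$ over $\Omega$ is at least $1-C/T$. Let $\bar m=\sup m$, which is finite by Proposition \ref{prop:identity}, and choose $x_*$ with $m(x_*)\ge\bar m-1/T$. There is a constant $C_1$ with $2m(x_*)+C_1/T\ge1/T$.

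Write $Q,D,\bar D$ for the matrices at $x_*$. Let $U$ be the orthonormal frame of $\mathrm{Im}\,Q$ that starts at the inclusion of $\R^k$ and satisfies $U^\top\dot U=0$, that is, $\dot U=(I-Q)VDU$. Let $\mathcal E(t)$ be the last integrand in Proposition \ref{prop:identity} at $x_*$. We define
\[
(S,\beta)=\big(U^\top(V-QD)U,\ U^\top b\big)\quad\text{if }\mathcal E\le24^{-2},\qquad(S,\beta)=0\quad\text{otherwise},
\]
and
\[
q=(\|S\|^2+|\beta|^2)^{1/2}\le\tfrac1{24},\qquad e=\mathcal E-q^2,\qquad Z=V-U(I+S)U^\top .
\]
Then
\begin{equation}\label{eq:blocks}
\|Z\|+\|\dot U\|+\|Q\bar D\|+|b-U\beta|\le C\sqrt e,\qquad\|U^\top ZU\|+|U^\top b-\beta|\le Ce .
\end{equation}
Indeed, $e=\|Z+Q\bar D\|^2+\|Q\bar D\|^2+|b-U\beta|^2$ and $\dot U=(I-Q)ZDU$, which gives the first bound. If $\mathcal E\le24^{-2}$, the second follows from $U^\top ZU=-U^\top\bar DU$ and $U^\top b=\beta$. Otherwise it follows from $\sqrt e\le24e$.

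Let $\ell(t)=\int_0^tq$ and $\ell=\ell(T)$. The nonlinear budget is
\begin{equation}\label{eq:budget}
\epsilon:=R(W)-kT-\frac{\ell^2}T+\frac{C_1}T=\int_0^Te+\int_0^T\Big(q-\frac\ell T\Big)^2+\Big(2m(x_*)+\frac{C_1}T\Big).
\end{equation}
The three terms on the right are non-negative, $1/T\le\epsilon\le C\log^2T/T$, and $\bar m\le2\epsilon$. We set $\Lambda=\log(1/\epsilon)$.

We first show that for most inputs, the ReLU is rarely inactive on the neurons that carry the plane $\mathrm{Im}\,U$.

\begin{lem}\label{lem:good}
Let $\nu_x=\|\bar D_xU\|^2$ and $g(x)=1+\epsilon^{-1}\min\{1,\int_0^T\nu_x\}$. Then $\int_\Omega g\le C$.
\end{lem}
\begin{proof}
Let $X=Q_xD_x-Q$. From $X\bar D_x=-Q\bar D_x$ and $(I-Q_x)X=-(I-Q_x)Q$, we get $\nu_x\le\|X\|^2$ and $\|(I-Q_x)U\|\le\|X\|$. Hence
\[
U^\top XU=-U^\top(I-Q_x)U-U^\top\bar D_xU+U^\top(I-Q_x)\bar D_xU
\]
has norm at most $3\|X\|^2$. Moreover $\langle Q,Q_xD_x\rangle\le k-\frac12\|X\|^2$, because $\|Q_xD_x\|^2\le k$. In the expansion
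\[
\langle V,Q_xD_x\rangle=\langle Q,Q_xD_x\rangle+\Tr S+\langle S,U^\top XU\rangle+\Tr[U^\top ZU]+\langle Z,X\rangle ,
\]
the third term is at most $\frac18\|X\|^2$ and the last is at most $\frac18\|X\|^2+2\|Z\|^2$. So the left side is at most $k+\Tr S-\frac14\nu_x+Ce$. For $x=x_*$ we have $X=-Q\bar D$ and $\langle Q,QD\rangle=k-\|X\|^2$, so by \eqref{eq:blocks} the left side is at least $k+\Tr S-Ce$.

Subtracting and integrating gives $\int\nu_x\le C\epsilon+4(\bar m-m(x))$. Therefore $\min\{1,\int\nu_x\}\le C\epsilon+8(1-e^{m(x)-\bar m})$. The mean of $e^{m-\bar m}$ is at least $(1-C/T)e^{-2\epsilon}\ge1-C\epsilon$, which concludes the proof.
\end{proof}

We call $x$ \textbf{$K$-good} if $g(x)\le K$. The other points have measure at most $C/K$. We define the coordinates of the representation and their deviation from the affine motion by
\[
\xi_t(x)=U_t^\top a_t(x),\qquad\eta_t(x)=\dot\xi_t(x)-S_t\xi_t(x)-\beta_t .
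\]

\begin{lem}\label{lem:reduced}
Fix $K$ and let $x,y$ be $K$-good. There is a function $\mu\ge0$ with $\int_0^T\mu\le C\epsilon(g(x)+g(y))$, where $C$ does not depend on $K$, such that for almost every $t$ and all $\rho\in[0,1]$
\begin{align}
|\eta(x)-\rho\eta(y)|&\le\mu\,\big(|\xi(x)-\rho\xi(y)|+1-\rho\big),\label{eq:reduced}\\
|(I-Q)(a(x)-\rho a(y))|&\le C\sqrt{K\epsilon}\,\big(|\xi(x)-\rho\xi(y)|+1-\rho\big).\label{eq:cone}
\end{align}
\end{lem}
\begin{proof}
Let $v=a(x)-\rho a(y)$, $d=U^\top v$ and $\zeta=(I-Q)v$. By homogeneity, $[a(x)]_+-\rho[a(y)]_+=D'v$ for a diagonal matrix $0\le D'\le I$ with $\bar D':=I-D'\le\bar D_x+\bar D_y$. Thus $\dot v=-v+VD'v+(1-\rho)b$. We have $\zeta(0)=0$, and
\[
\tfrac12\tfrac d{dt}|\zeta|^2=-|\zeta|^2+\zeta\cdot\big(ZD'v+(1-\rho)b-\dot Ud\big).
\]
By \eqref{eq:blocks}, and whether or not $x,y$ are good,
\begin{equation}\label{eq:zeta}
\tfrac d{dt}|\zeta|\le-|\zeta|+C\sqrt e\,(|v|+1-\rho).
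\end{equation}
For the other component, we compute
\[
\dot d-Sd-(1-\rho)U^\top b=\dot U^\top\zeta-(I+S)U^\top\bar D'(Ud+\zeta)+U^\top Z(Ud-\bar D'Ud+D'\zeta).
\]
Let $h^2=e+\nu_x+\nu_y$, so that $\|\bar D'U\|^2$ and $\|U^\top\bar D'U\|$ are at most $h^2$. With $\varpi=(|d|^2+(1-\rho)^2)^{1/2}$, we obtain
\[
|\dot d-Sd-(1-\rho)\beta|\le C(h^2\varpi+h|\zeta|).
\]
Outside the trivial case $x=y$, $\rho=1$, we have $\varpi(0)>0$. As long as $r=|\zeta|/\varpi\le1$, the quantity $\varpi$ cannot vanish, and $\dot r\le(-\frac12+Ch^2)r+Ch$. Since $\int h^2\le\epsilon(g(x)+g(y))=o(1)$, this gives $r\le C\bar h$, where
\[
\bar h(t)=\int_0^te^{-(t-t')/2}h(t')\,dt'\le\|h\|_{L^2}.
\]
So $r$ never reaches $1$, and \eqref{eq:cone} holds. Finally, \eqref{eq:reduced} holds with $\mu=C(h^2+h\bar h)$, and $\int\mu\le C\int h^2$ by Young's convolution inequality. The exceptional times can be chosen independently of $\rho$, by continuity in $\rho$.
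\end{proof}

The topological argument also needs some control of the points that are not good.

\begin{lem}\label{lem:allpairs}
Fix $r_0>0$. For all $x,y\in\Omega$ with $|x-y|\ge r_0$ and all $t$, we have $\xi_t(x)\ne\xi_t(y)$. Moreover $\xi_T=Of+o(1)$ uniformly on $\Omega$, for an orthogonal matrix $O$.
\end{lem}
\begin{proof}
We keep the previous notation, with $\rho=1$. Let $\gamma=\|V-Q\|$, so that $\int\gamma^2\le2\int\mathcal E\le C\log^2T/T$ and $\int\gamma\le C\log T$. Since $v^\top QD'v=v^\top D'v-\zeta^\top D'v\ge-|\zeta||v|$, we have
\begin{equation}\label{eq:lip}
-1-|\zeta|/|v|-\gamma\le\tfrac d{dt}\log|v|\le\gamma .
\end{equation}
As $|v(0)|\le C$ and $|v(T)|\ge c$, the upper bound implies $T^{-C}\le|v|\le T^C$ at all times.

Suppose that $|\zeta|\le T^{-1/4}|v|$ on $[0,t]$, and let $\tau=C'\log T$ for a large constant $C'$. The lower bound in \eqref{eq:lip} gives $e^{-(t-t')}|v(t')|\le2|v(t)|$ whenever $0\le t-t'\le\tau$. Integrating \eqref{eq:zeta} from $\max\{0,t-\tau\}$ to $t$, we get
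\[
|\zeta(t)|\le e^{-\tau}T^C+C\sqrt{\tau\epsilon}\,|v(t)|\le\tfrac12T^{-1/4}|v(t)|.
\]
By continuity, $|\zeta|\le T^{-1/4}|v|$ on all of $[0,T]$, and so $U^\top v\neq0$.

Apply this at $t=T$ to $k$ fixed pairs whose differences $f(x)-f(y)$ span $\R^k$. It shows that $\R^k$ makes an angle $o(1)$ with $\mathrm{Im}\,U_T$. The restriction of $U_T^\top$ to $\R^k$ is therefore within $o(1)$ of an orthogonal matrix.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Only the lower bound remains, and we may assume $R(W)\le kT+C\log^2T/T$. Let $M_t$ solve $\dot M=SM$ with $M_0=I$, so that $\|M_t^{\pm1}\|_{op}\le e^\ell$. Suppose that $\epsilon e^{2\ell}\to0$ along a sequence. By \eqref{eq:reduced} and Gr\"onwall's inequality, $M_T^{-1}(\xi_T(x)-\xi_T(y))=x-y+o(1)$ for $K$-good $x,y$. Since $e^\ell/T\to0$ and $K$ is arbitrary,
\[
M_T^{-1}U_T^\top(f(x)-f(y))\to x-y\quad\text{in measure on }\Omega^2 .
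\]
A finite-dimensional space of functions is closed under convergence in measure. So $x-y$ is a linear function of $f(x)-f(y)$, and $f$ is affine, a contradiction. Hence $\ell\ge\Lambda/2-C\ge c\log T$, and we conclude by \eqref{eq:budget}.
\end{proof}

\subsection{Counting the Layers}

Now let $f$ be a twisting planar teacher. A \textbf{$\pm$-pair} is a pair $x,y$ close enough to $x^\pm$ whose difference $x-y=(v_0,v_1)$ satisfies $0<v_0<\pm v_1$. For each sign, choose two such pairs whose differences are linearly independent, both before and after applying $f$. This is possible because $f$ is a homeomorphism.

By Lemma \ref{lem:good}, we can move each of these eight points within a small fixed disc so that it becomes $K_0$-good, for a constant $K_0$. We call them the \textbf{reference points}. When working with them, $\mu$ denotes the sum of the functions of Lemma \ref{lem:reduced} over all their ordered pairs, so that $\int\mu\le C\epsilon$. Let $d^\pm(t)=\xi_t(x)-\xi_t(y)$ for a reference $\pm$-pair, and let $\theta(t)$ be the angle from $d^-$ to $d^+$, lifted continuously to $\R$. What follows applies to each of the four choices of $(d^+,d^-)$.

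\begin{lem}\label{lem:winding}
We can take $\theta(0)\in(\frac\pi2,\pi)$, and then $\theta(T)\in n\pi+(\frac\pi2,\pi)$. At both times $|\sin\theta|\ge c$.
\end{lem}
\begin{proof}
We count half-turns as in Sturm's oscillation theory. For $x\neq y$, the differences $v_j=z_j(x)-z_j(y)$ satisfy $v_{j+1}=c_jv_j-v_{j-1}$, where $c_j$ is a difference quotient of $\phi_j$. The $j$-th layer first sends $(v_{j-1},v_j)$ to $(-v_{j+1},v_j)$ and then rotates by $-\pi/2$. The first step preserves the second coordinate and fixes horizontal vectors. It thus turns the vector by an angle in $(-\pi,\pi)$ that depends continuously on $(x,y)$. Summing all these angles defines a continuous total rotation $\Theta_f(x,y)$.

For a $+$-pair, $c_j\ge2$, so $v_j$ is positive and increasing. The lifted angle of $(v_j,v_{j+1})$ stays in $(\frac\pi4,\frac\pi2)$. For a $-$-pair, $c_j\le-2$, so $(-1)^jv_j$ is positive and increasing. The lifted angle starts in $(-\frac\pi2,-\frac\pi4)$, and after $j$ layers it lies in $-j\pi+(-\frac\pi2,-\frac\pi4)$. So the claim holds for the teacher, uniformly over the small discs.

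To transfer it to the student, fix a compact connected set $\mathcal P$ of pairs of distinct points that contains all possible reference $\pm$-pairs, as well as a loop along which $x-y$ turns once. By Lemma \ref{lem:allpairs}, the total rotation $\Theta_W(x,y)$ of $\xi_t(x)-\xi_t(y)$ over $[0,T]$ is continuous on $\mathcal P$. Along the loop, both $\xi_T(x)-\xi_T(y)$ and $f(x)-f(y)$ therefore turn once, so $O$ is a rotation. Modulo $2\pi$, the function $\Theta_W-\Theta_f$ is within $o(1)$ of the angle of $O$. Since $\mathcal P$ is connected, it is within $o(1)$ of a constant, and this constant cancels in $\theta$.
\end{proof}

Let $\tau_j$ be the first time at which $\theta=j\pi$, for $1\le j\le n$. Let $t_j$ be the first time at which $\theta=(j+\frac12)\pi$, for $1\le j<n$, and set $t_0=0$, $t_n=T$. The times $t_0<\tau_1<t_1<\dots<\tau_n<t_n$ cut $[0,T]$ into $2n$ intervals, which we call \textbf{arcs}. The first and last are the outer arcs, and the others are inner arcs.

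Let $s(t)\ge0$ be the difference between the two eigenvalues of $\frac12(S+S^\top)$, and let $\Gamma(t)=\int_0^t\Tr S$. Then
\begin{equation}\label{eq:s}
s^2+(\Tr S)^2\le2q^2,\qquad s\le\Tr S+2q .
\end{equation}
The matrix $S$ turns a vector of angle $\varphi$ at a rate of the form $\omega_0-\frac s2\sin2(\varphi-\varphi_0)$. Hence $|\dot\theta|\le s|\sin\theta|+2\mu$, and for all $t,t'$
\begin{equation}\label{eq:angle}
|\sin\theta(t')|\le\big(|\sin\theta(t)|+C\epsilon\big)\exp\Big|\int_t^{t'}s\Big| .
\end{equation}
In particular $\int s\ge\Lambda-C$ on every arc. On the outer arcs we need a sharper bound on the length, which uses the positivity of the representation.

\begin{lem}\label{lem:plucker}
For reference points $x,y$, let $d=\xi(x)-\xi(y)$, $\omega(x,y)=\det(\xi(x),\xi(y))$ and $P=e^{-\Gamma}(d,\omega)\in\R^3$. Then, for any second such difference $d'$,
\[
|\dot P|\le q\,e^{-\Gamma}|d|+C\mu|P|,\qquad\Big|\frac d{dt}\big(e^{-\Gamma}\det(d,d')\big)\Big|\le C\mu\max|P| ,
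\]
where the maximum is over pairs of reference points. In particular $|P(t)|\le Ce^{\ell(t)}$, and $e^{-\Gamma}\det(d,d')$ varies by at most $C\epsilon e^{\ell(t)}$ on $[0,t]$.
\end{lem}
\begin{proof}
(1) We claim that if $|\xi(x)|,|\xi(y)|>1$ at some time, then the angle $\vartheta$ between these vectors is at most $2\pi/3$. Take a unit time interval containing this time. On it $\int(q+\mu)=o(1)$, so by \eqref{eq:reduced} with $\rho=0$ both vectors change by a relative amount $o(1)$. The interval contains a time at which $\nu_x+\nu_y=o(1)$. At that time, \eqref{eq:cone} gives $|a(x)-U\xi(x)|=o(|\xi(x)|)$, and hence also $|\bar D_xa(x)|=o(|\xi(x)|)$. So $U\xi(x)$ is within a relative error $o(1)$ of the non-negative vector $[a(x)]_+$. The same holds for $y$, and thus $\vartheta\le\pi/2+o(1)$.

(2) We have $\dot\omega=(\Tr S)\omega+\det(d,\beta)+\mathcal R$, where
\[
\mathcal R=\det(\eta(x),\xi(y))+\det(\xi(x),\eta(y)).
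\]
We claim that $|\mathcal R|\le C\mu(|\omega|+|d|)$. We may assume $|\xi(x)|\le|\xi(y)|\neq0$. Take $\rho=|\xi(x)|/|\xi(y)|$ and $u=\xi(x)-\rho\xi(y)$. Then $\mathcal R=\det(\eta(x)-\rho\eta(y),\xi(y))+\det(u,\eta(y))$, so \eqref{eq:reduced} gives
\[
|\mathcal R|\le\mu\big(2|u||\xi(y)|+(1-\rho)|\xi(y)|+|u|\big).
\]
Here $|u|=2|\xi(x)|\sin\frac\vartheta2$ and $|d|^2=|u|^2/\rho+(1-\rho)^2|\xi(y)|^2$ if $\rho>0$, so the last two terms are each at most $|d|$. If $\vartheta\le2\pi/3$, then $|u||\xi(y)|=|\omega|/\cos\frac\vartheta2\le2|\omega|$. Otherwise $|u|\le2$ by (1), and $|\xi(y)|\le|d|$. If $\rho=0$, then $u=0$ and $|\xi(y)|=|d|$. This proves the claim.

(3) For $2\times2$ matrices, $\|S-(\Tr S)I\|=\|S\|$. The vector $((S-(\Tr S)I)d,\det(d,\beta))$ thus has norm at most $q|d|$, which gives the first inequality. For the second, write $d'=\xi(x')-\xi(y')$ and
\[
\det(d,d')=\omega(x,x')-\omega(x,y')-\omega(y,x')+\omega(y,y').
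\]
The terms involving $\beta$ cancel in the derivative of this sum.
\end{proof}

The same lemma holds with time reversed, starting from $T$. Indeed, \eqref{eq:reduced} and step (1) are unaffected by the reversal, and $\xi_T$ is bounded.

\begin{proof}[Proof of Theorem \ref{thm:cost}]
The upper bound is \eqref{eq:upper}, so we may assume $R(W)\le2T+C\log^2T/T$. The determinant $\det(d^+,d^-)$ has absolute value at least $c$ at time $0$, and it vanishes at $\tau_1$. Lemma \ref{lem:plucker} gives $\ell(\tau_1)\ge\Lambda-C$. By time reversal, the last arc also has length at least $\Lambda-C$. Each of the $2(n-1)$ inner arcs has length at least $\Lambda/\sqrt2-C$, because $s\le\sqrt2q$. Therefore $\ell\ge\kappa\Lambda-C$.

Write $\epsilon=u\log T/T$, so that $\Lambda=\Lambda_0-\log u$. By \eqref{eq:budget} and the convexity of the square,
\begin{equation}\label{eq:lower}
T(R(W)-2T)=\ell^2+u\log T-C_1\ge\kappa^2\Lambda_0^2+\Lambda_0\big(u-2\kappa^2\log u-C\big).
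\end{equation}
The last bracket is bounded from below on $u>0$, which proves the theorem.
\end{proof}

\subsection{The Limit is a Coupling Network}\label{app:limit}

Consider a nearly minimal sequence. The bracket in \eqref{eq:lower} is then bounded from above, so $u$ is bounded away from $0$ and $\infty$. It follows that $\ell\le\kappa\Lambda+C$. All the bounds on the lengths of the arcs are therefore tight:
\begin{equation}\label{eq:tight}
\epsilon\asymp\frac{\log T}T,\qquad\int q=\Lambda+O(1)\text{ on outer arcs},\qquad\int q=\frac\Lambda{\sqrt2}+O(1)\text{ on inner arcs}.
\end{equation}

\begin{lem}\label{lem:stretch}
On an arc with endpoints $\tau_j$ and $t_*\in\{t_{j-1},t_j\}$, we have
\[
\Big|\int_{t_*}^ts\Big|\le\Lambda+C-\tfrac12|\ell(t)-\ell(\tau_j)| .
\]
Moreover $\Gamma(t_j)=-\Lambda+O(\sqrt\Lambda)$ for $1\le j<n$.
\end{lem}
\begin{proof}
On inner arcs, the inequality follows from $s\le\sqrt2q$ and \eqref{eq:tight}. By time reversal, it remains to treat the first arc. We begin by showing that $\Gamma(\tau_1)\le-\Lambda+C$.

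Take a large constant $C'$, and times $t'<\tau_1<t''$ with $\ell(t')=\Lambda-C'$ and $\ell(t'')=\Lambda+C'$. On $[t',t'']$, both $e^\Gamma$ and the length $|d|$ of any difference of reference points vary by bounded factors.

By \eqref{eq:tight}, $\int_{t''}^{t_1}s\le\Lambda+C-\sqrt2C'$. For large $C'$, \eqref{eq:angle} then gives $|\sin\theta(t'')|\ge\epsilon$. By Lemma \ref{lem:plucker}, $e^{-\Gamma}\det(d^+,d^-)$ is bounded at $t''$. Hence $|d^+||d^-|\le Ce^\Gamma/\epsilon$ on $[t',t'']$, for all four choices of pairs.

At $t'$, all the determinants $e^{-\Gamma}\det(d,d')$ are within $Ce^{-C'}$ of their initial values. By Cramer's rule, every difference $d$ of reference points is a bounded linear combination of the two vectors $d^+$, and also of the two vectors $d^-$. It follows that $|d|^2\le Ce^\Gamma/\epsilon$ on $[t',t'']$.

On the other hand, $\det(d^+,d^-)$ vanishes at $\tau_1$, so Lemma \ref{lem:plucker} gives
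\[
c\le C\epsilon\max_{[0,\tau_1]}|P|\le Ce^{-C'}+CC'\epsilon\max_{[t',t'']}e^{-\Gamma}|d| ,
\]
with $c,C$ independent of $C'$ in this line. For large $C'$, we thus have $e^{-\Gamma}|d|\ge c/\epsilon$ for some $d$ at some time in $[t',t'']$. Together with the previous bound, this gives $e^{\Gamma(\tau_1)}\le C\epsilon$.

For $t\le\tau_1$, \eqref{eq:s} now yields
\[
\int_0^ts\le\Gamma(\tau_1)+\sqrt2\big(\ell(\tau_1)-\ell(t)\big)+2\ell(t)\le\Lambda+C-(2-\sqrt2)\big(\ell(\tau_1)-\ell(t)\big),
\]
which implies the claimed inequality. Since $\int_0^{\tau_1}s\ge\Lambda-C$, it also shows that $\Gamma(\tau_1)=-\Lambda+O(1)$. Finally, on an inner arc, \eqref{eq:s} gives $(\int|\Tr S|)^2\le2(\int q)^2-(\int s)^2=O(\Lambda)$.
\end{proof}

A \textbf{factorization} of $f$ is a sequence of maps $G_0,\dots,G_n$ on the interior $\Omega^\circ$ with the following properties. The map $G_0$ is a translation, $f$ is an invertible affine function of $G_n$, and
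\[
G_j=L_j'\circ\Sigma_j\circ L_j\circ G_{j-1},\qquad\Sigma_j(u_1,u_2)=(u_1,u_2+\psi_j(u_1)).
\]
Here $L_j,L_j'\in SL_2$, and $\psi_j$ is locally absolutely continuous on the open interval $y_j(\Omega^\circ)$, where $y_j$ is the first coordinate of $L_jG_{j-1}$. Each $G_j$ is then an area-preserving homeomorphism onto an open set.

\begin{lem}\label{lem:limit}
Let $x_0$ be a reference point and $G_j^{(T)}(x)=e^{-\Gamma(t_j)/2}(\xi_{t_j}(x)-\xi_{t_j}(x_0))$. Every subsequence has a further subsequence along which $(G_0^{(T)},\dots,G_n^{(T)})$ converges almost everywhere to a factorization of $f$.
\end{lem}
\begin{proof}
Let $S_0$ be the traceless part of $S$. For $K$-good points, the normalized difference $u=e^{-\Gamma/2}(\xi(x)-\xi(y))$ satisfies
\begin{equation}\label{eq:u}
|\dot u-S_0u|\le\mu|u|,\qquad\text{and so}\qquad\big|\tfrac d{dt}\log|u|\big|\le\tfrac s2+\mu .
\end{equation}

(1) \emph{A frame adapted to the $j$-th bounce.} Consider an arc between $t_*$ and $\tau_j$, and let $u^\pm=e^{-\Gamma/2}d^\pm$. The determinant $\det(u^+,u^-)$ has absolute value at least $c|u^+||u^-|$ at $t_*$, it vanishes at $\tau_j$, and its derivative is bounded by $2\mu|u^+||u^-|$. So at some time $t$ on the arc, $|u^+||u^-|$ is at least $c/\epsilon$ times its value at $t_*$.

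By \eqref{eq:u} and Lemma \ref{lem:stretch}, each factor has grown by at most $C\exp(\frac12|\int_{t_*}^ts|)\le C\epsilon^{-1/2}$. Each has therefore grown by at least $c\epsilon^{-1/2}$, and $|\int_t^{\tau_j}s|\le C$. We conclude that $|u^+(\tau_j)|\ge c\epsilon^{-1/2}|u^+(t_*)|$.

Let $M_t\in SL_2$ solve $\dot M=S_0M$ with $M_{t_*}=I$. On the arc, $\|M_t^{\pm1}\|_{op}\le C\epsilon^{-1/2}$. Gr\"onwall's inequality for $M^{-1}u^+$ gives $|M_{\tau_j}^{-1}u^+(\tau_j)|\le C|u^+(t_*)|$. The unit vector $\hat u$ along $u^+(\tau_j)$ thus satisfies $|M_{\tau_j}^{-1}\hat u|\le C\sqrt\epsilon$.

Now define $E_t\in SL_2$ on $[t_{j-1},t_j]$ by
\[
\dot E=S_0E,\qquad E_{\tau_j}=\big(\epsilon^{-1/2}\hat u,\ \epsilon^{1/2}\hat u^\perp\big).
\]
Applying the above to both arcs at $\tau_j$ shows that $E_{t_{j-1}}$ and $E_{t_j}$ are bounded. On the whole interval, the first column of $E_t=M_tE_{t_*}$ is $O(\epsilon^{-1/2})$. The second column has norm at most $\epsilon^{1/2}\exp(\frac12|\int_{\tau_j}^ts|)=O(1)$.

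(2) \emph{In this frame, the motion is a shear.} For $K$-good $x,y$, let $X=E^{-1}u$. The first and second rows of $E^{-1}$ have the norms of the second and first columns of $E$. By \eqref{eq:u},
\[
|\dot X_1|\le C\mu\big(\epsilon^{-1/2}|X_1|+|X_2|\big),\qquad|\dot X_2|\le C\mu\big(\epsilon^{-1}|X_1|+\epsilon^{-1/2}|X_2|\big).
\]
Hence $|X(t)|\le C_K|X(t_{j-1})|$. By induction on $j$, each $G_j^{(T)}$ is $C_K$-Lipschitz on the $K$-good points. Integrating the two inequalities then gives
\begin{equation}\label{eq:shear}
\begin{aligned}
|X_1(t_j)-X_1(t_{j-1})|&\le C_K\sqrt\epsilon,\\
|X_2(t_j)-X_2(t_{j-1})|&\le C(g(x)+g(y))\,|X_1(t_{j-1})|+C_K\sqrt\epsilon .
\end{aligned}
\end{equation}

(3) \emph{Passing to the limit.} Outside a set of measure $C/K$, the map $G_j^{(T)}$ agrees with a $C_K$-Lipschitz map vanishing at $x_0$. By the Arzel\`a--Ascoli theorem, these maps are precompact in measure. Pass to a subsequence along which they converge almost everywhere to maps $G_j$, and along which $x_0$, $O$ and the endpoint matrices of (1) converge.

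Let $K=K_T\to\infty$ so slowly that \eqref{eq:shear} still holds with vanishing errors, and thin the subsequence so that $\sum1/K_T<\infty$. Almost every point is then eventually $K_T$-good. Koml\'os' theorem \cite{komlos} states that a sequence bounded in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. We apply it to $g$ and call the limit $g_\infty$.

Let $Y=(\lim E_{t_{j-1}})^{-1}G_{j-1}$ and $Y'=(\lim E_{t_j})^{-1}G_j$, for the frame of the $j$-th bounce, and let $\Delta=Y_2'-Y_2$. By \eqref{eq:shear}, $Y_1'=Y_1$ almost everywhere. For $x,y$ outside a null set with $Y_1(x)\ne Y_1(y)$, we divide the second line of \eqref{eq:shear} by $|X_1(t_{j-1})|$ and take Ces\`aro means, to obtain
\[
|\Delta(x)-\Delta(y)|\le C\big(g_\infty(x)+g_\infty(y)\big)\,|Y_1(x)-Y_1(y)| .
\]
This is a pointwise Sobolev inequality in the sense of \cite{hajlasz}. By induction, $Y$ is an area-preserving homeomorphism, so we may view $\Delta$ and $g_\infty$ as functions on the open set $Y(\Omega^\circ)$.

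Consider horizontal segments $I\times\{h\}$ and $I\times\{h'\}$ in this set, with $h,h'$ outside a null set of heights. The function $g_\infty$ is integrable on both, and for $\delta\neq0$ and almost every $u$ with $u,u+\delta\in I$,
\[
|\Delta(u+\delta,h')-\Delta(u,h)|\le C|\delta|\big(g_\infty(u+\delta,h')+g_\infty(u,h)\big).
\]
Taking $h=h'$ shows that the difference quotients of $\Delta(\cdot,h)$ are uniformly integrable, so it has an absolutely continuous representative. Letting $\delta\to0$ shows that this representative does not depend on $h$. Thus $\Delta=\psi_j(Y_1)$ almost everywhere, with $\psi_j$ locally absolutely continuous.

Finally, $G_n^{(T)}=e^{-\Gamma(T)/2}(O(f-f(x_0))+o(1))$ by Lemma \ref{lem:allpairs}. So $G_n$ is a multiple of $O(f-f(x_0))$, and the multiple is non-zero because $G_n$ is injective.
\end{proof}

\subsection{Uniqueness of the Factorization}

\begin{lem}\label{lem:unique}
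In any factorization of a generic planar teacher, each $G_j$ is an invertible affine function of $F_j$.
\end{lem}
\begin{proof}
(1) We first show that at almost every $x$, the directions of $\nabla y_1,\dots,\nabla y_n$ are a permutation of those of $\nabla z_1,\dots,\nabla z_n$. The latter are pairwise distinct almost everywhere: for consecutive indices because $F_j$ has Jacobian $1$, and otherwise by (G2). So it is enough to show that each $\nabla z_i$ is parallel to some $\nabla y_j$.

By the theorems of Egorov and Lusin, the domain of $\psi_j$ is covered, up to a null set, by countably many compact sets of points of differentiability on which
\[
\frac{\psi_j(u)-\psi_j(u')}{u-u'}\to\psi_j'(u_0)\quad\text{as }u,u'\to u_0\text{ within the set}.
\]
The function $\phi_j$ has countably many kinks. At every other point it has this property with no restriction on $u,u'$, since $\phi_j'$ has bounded variation. All our maps preserve area, so for almost every $x$, each $y_j(x)$ is a density point of one such compact set $\mathcal D_j$, and no $z_j(x)$ is a kink of $\phi_j$. Fix such an $x$ at which the directions of the $\nabla z_j$ are distinct, and suppose that $\nabla z_i(x)$ is parallel to none of the $\nabla y_j(x)$.

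By (G1), there are kinks $b_m\to z_i(x)$ of $\phi_i$. Let $r_m=|b_m-z_i(x)|$ and
\[
\gamma_m(u)=F_{i-1}^{-1}\big(z_{i-1}(x)+r_mu,\ b_m\big),\qquad u\in[0,1].
\]
These curves lie within $O(r_m)$ of $x$. The difference quotients of $\gamma_m/r_m$ converge uniformly to a vector $v\ne0$ orthogonal to $\nabla z_i(x)$.

Let $I_m^0=[0,1]$ and $I_m^j=\{u\in I_m^{j-1}:y_j(\gamma_m(u))\in\mathcal D_j\}$. On $I_m^{j-1}$, the difference quotients of $y_j\circ\gamma_m/r_m$ converge uniformly to $\nabla y_j(x)\cdot v\neq0$. The values of $y_j\circ\gamma_m$ lie within $O(r_m)$ of the density point $y_j(x)$. Hence $|I_m^{j-1}\setminus I_m^j|\to0$, and $|I_m^n|\to1$. For $u\in I_m^n$, the chain rule shows that $G_n$, and thus $f$, is differentiable at $\gamma_m(u)$.

On the other hand, for $j\ne i$ and large $m$, the function $z_j\circ\gamma_m$ is strictly monotone. For all but countably many $u$, every layer of the teacher other than the $i$-th is therefore differentiable along the orbit of $\gamma_m(u)$, and so is its inverse. If $f$ is differentiable at such a point, then the $i$-th layer is differentiable at a point where $z_i=b_m$. This is a contradiction.

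(2) We now prove by induction on $j$ that $y_i$ is an affine function of $z_i$ for $1\le i\le j$, and that $G_j$ is an invertible affine function of $(z_j,z_{j+1}+h_j(z_j))$ for a locally absolutely continuous $h_j$. This holds for $j=0$ with $h_0=0$.

Assume it for some $j<n$. Then $y_{j+1}=Az_j+B(z_{j+1}+h_j(z_j))+\text{const}$ with $(A,B)\neq0$, so
\[
\nabla y_{j+1}=\big(A+Bh_j'(z_j)\big)\nabla z_j+B\nabla z_{j+1}.
\]
By (G2), this is almost nowhere parallel to $\nabla z_i$ for $i\ge j+2$. In the permutation of (1), the indices $i\le j$ are already taken by $y_1,\dots,y_j$. So $\nabla y_{j+1}$ is parallel to $\nabla z_{j+1}$, that is, $A+Bh_j'=0$ almost everywhere.

It follows that $B\ne0$, that $h_j$ is affine, and that $y_{j+1}$ is an affine function of $z_{j+1}$. In particular $G_j$ is an invertible affine function of $F_j$. The next shear adds a function of $z_{j+1}$ in the direction that preserves $z_{j+1}$. Since $z_{j+2}=\phi_{j+1}(z_{j+1})-z_j$, the map $G_{j+1}$ has the required form. This proves the lemma for $j<n$, and for $j=n$ it holds by definition.
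\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
The perturbation and its derivative are uniformly small on compact sets, so the teacher remains twisting, with positive outputs. Almost surely, every $b_m$ is a kink of every $\phi_j$, which gives (G1).

We prove (G2) for fixed $i$, by downward induction on $j$. Write $\nabla z_i=A_1\nabla z_{j+1}+A_2\nabla z_{j+2}$, where $A_1,A_2$ are functions of $(z_{j+1},z_{j+2})$ that are independent of $\phi:=\phi_{j+1}$. We have $A_2\neq0$ almost everywhere: it equals $1$ if $i=j+2$, and otherwise this follows from the induction hypothesis. Let $H=A_1/A_2$, set to zero where undefined. At the point where $(z_j,z_{j+1})=(v,u)$, the gradient $\nabla z_i$ is parallel to $\Phi(v,u)\nabla z_{j+1}-\nabla z_j$, with
\[
\Phi(v,u)=\phi'(u)+H(u,\phi(u)-v).
\]
Let $u<u'$ be points that are not kinks, and choose one $b_m$ below $u$ and two in $(u,u')$. Given the other coefficients, the vector $(\phi(u),\phi(u'),\phi'(u')-\phi'(u))$ is an invertible affine function of the three corresponding coefficients, so it has a density. Therefore $\Phi(v,u)=\Phi(v,u')$ has probability zero. By Fubini's theorem, almost surely and for almost every $v$, all level sets of $\Phi(v,\cdot)$ are null. This implies (G2).
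\end{proof}

\subsection{Recovering the Layers}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take $U_p$ to be the frame $U$ at time $t=Tp$.

(1) We have $(V-Q,b)=(USU^\top,U\beta)+(Z,b-U\beta)$. By \eqref{eq:blocks} and \eqref{eq:budget}, the squared $L^2([0,T])$ norms of the two terms are $\ell^2/T+O(\epsilon)$ and $O(\epsilon)$. Item 1 follows from \eqref{eq:tight}. Note that it does not use genericity.

For the other items it suffices to argue along subsequences. By Lemmas \ref{lem:limit} and \ref{lem:unique}, we may assume that $G_j^{(T)}$ converges in measure to an area-preserving affine function of $F_j$.

(2) By \eqref{eq:budget} and the Cauchy--Schwarz inequality, $|\ell(Tp)-p\ell|\le\sqrt{T\epsilon}=O(\sqrt\Lambda)$ for all $p$. By \eqref{eq:tight}, $\ell(\tau_j)=p_j\ell+O(1)$. For fixed $p\in(p_j,p_{j+1})$, the time $Tp$ therefore lies on an arc with endpoint $t_j$, at a length at least $c\Lambda$ from its other endpoint. Let $M_t$ be the flow of $S_0$ started at $t_j$. By Lemma \ref{lem:stretch}, $\epsilon\|M_t^{\pm1}\|_{op}^2\to0$ uniformly between $t_j$ and $Tp$. By \eqref{eq:u} and Gr\"onwall's inequality,
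\[
e^{-\Gamma(Tp)/2}M_{Tp}^{-1}\big(\xi_{Tp}(x)-\xi_{Tp}(x_0)\big)=G_j^{(T)}(x)+o(1)
\]
on the $K$-good points, for every $K$. This proves item 2.

(3) Let $\bar p_j=t_j/T$ and $r_j=e^{-\Gamma(t_j)/2}$. The same length estimates give $\bar p_j\to\frac12(p_j+p_{j+1})$, and Lemma \ref{lem:stretch} gives $r_j=T^{1/2+o(1)}$. By \eqref{eq:cone}, on the $K$-good points
\[
r_j\big(a_{t_j}(x)-a_{t_j}(x_0)\big)=U_{t_j}G_j^{(T)}(x)+o(1).
\]
We take $B_j=U_{t_j}L$, where $L$ is the linear part of the limiting affine map. For a fixed large $K$, the maps $G_j^{(T)}$ are bounded by $C_K$ on at least half of $\Omega$. So $L$ is bounded independently of the subsequence, and since $|\det L|=1$, so is $L^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
The dynamics are affine in the weights. At fixed width, weak convergence of the weights in $L^2$ therefore implies uniform convergence of the outputs on $\Omega$, by the Arzel\`a--Ascoli theorem and uniqueness for the ODE. The Lipschitz constraint is thus weakly closed, and both problems have minimizers by weak compactness.

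By \eqref{eq:lip}, a network is $\exp(\int\|V-Q\|)$-Lipschitz, and this bound is valid for any family of orthogonal projections $Q$. By item 1 of Theorem \ref{thm:main}, nearly minimal networks satisfy $\int\|V-Q\|\le(\kappa+o(1))\log T$. They therefore lie in the $L^2$-interior of the set of $T^{2\kappa}$-Lipschitz networks.

If the width is large enough, Appendix \ref{app:upper} gives a nearly minimal network $W^0$ with uniform error at most $\sqrt{\lambda/T}$. It is admissible in both problems. Any minimizer $W$ thus satisfies $R(W)\le R(W^0)+2/T\le3T$, and its mean squared error is at most $2\lambda T$. It remains to check that $W$ fits $f$.

The error $\alpha_1-f$ is $L$-Lipschitz, with $L=2T^{2\kappa}$ in the first case. In the second case we can take $L=2e^T$, since $\int(\|V\|_{op}-1)\le\sqrt{TR(W)}-T\le T$. Suppose that the error exceeds $1/T$ at some point. Since $N/(LT)^2\to\infty$, it exceeds $1/(2T)$ on a fraction at least $c(LT)^{-2}$ of the grid. The mean squared error is then at least $cL^{-2}T^{-4}$, which is larger than $2\lambda T$ in both cases, a contradiction.

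So $W$ is nearly minimal. In the first case it lies in the interior of the constraint set, and it is therefore a local minimum of \eqref{eq:objective}.
\end{proof}

\end{document}
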